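# Conditional Moments and Copulae in Claims Reserving: Compatibility and Sharp Bounds on Rank Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reserving model of Pešta and Okhrin requires its errors to have conditional mean zero and conditional variance one, and also links consecutive errors by a copula. We ask how much dependence these requirements leave.

For errors bounded by $M>1$, Kendall's $\tau$ and Spearman's $\rho$ both range exactly over $(-\theta_M,\theta_M)$, where $\theta_M=(1+M^4)/(1+M^2)^2$. For exchangeable copulae, the exact range of $\tau$ is $(-\theta_M^2,\theta_M^2)$. Nearly matching bounds are given for errors with finite kurtosis, and normal errors force $|\tau|<0.395$.

The copulae that are compatible with some error distribution are dense, yet the only Archimedean or elliptical one among them is the independence copula. In the Liouville class, dependence becomes possible exactly when a shape parameter exceeds its Archimedean value one.

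*Keywords:* claims reserving, copula, martingale difference, Kendall's tau, Liouville distribution

## 1. Introduction

Distribution-free claims reserving, following Mack (1993), specifies only the conditional mean and variance of the next cumulative claim. The standardized errors are then uncorrelated, but they need not be independent. Pešta and Okhrin (2014) use this freedom in their *conditional mean and variance* (CMV) model. The errors of an accident year form a copula-based Markov process in the sense of Chen and Fan (2006). For a real triangle, they report Kendall's $\tau=0.43$ between consecutive residuals and select a Gumbel copula.

A copula and a marginal distribution already determine every conditional moment, so the two parts of the model constrain each other. This paper studies *how strong the rank dependence can be* and *which copulae can occur*.

Some partial answers are classical. Uncorrelated quadrant dependent variables are independent (Lehmann, 1966), which excludes the Gumbel family. Ibragimov (2009) characterized conditional symmetry of copula-based Markov processes. It produces martingale differences, but with $\tau=\rho=0$. Koike et al. (2024) described the laws that stay uncorrelated under all marginal transforms, whereas we need just one suitable margin. Constant conditional moments are known to characterize independence among spherical laws (Cambanis et al., 1981) and Liouville laws (Gupta and Richards, 1987). Those results concern powers of the original coordinates, while a copula model allows any monotone transform. We are not aware of earlier sharp bounds on rank correlation under the two moment conditions.

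Our main result, Theorem 3, gives such bounds. It rests on an inequality for $\mathsf P(X>X')$ when $X$ and $X'$ share their mean and variance. Clarkson et al. (2009) bound probabilities of this type for independent variables under shape constraints. Our inequality also holds for suitably dependent variables, and this allows it to be applied twice when the copula is exchangeable.

Section 2 sets up the problem. Section 3 determines the attainable rank dependence, and Section 4 treats the usual copula families. Section 5 returns to the data analysis of Pešta and Okhrin.

## 2. Notation and Admissible Models

Let $Y_{i,j}$ be the cumulative claim of accident year $i$ after $j$ development years. At the true parameter values, the CMV model reads
$$Y_{i,j}=\mu(Y_{i,j-1},\boldsymbol\alpha,j)+\sigma(Y_{i,j-1},\boldsymbol\beta,j)\,\varepsilon_{i,j}.$$
Given the past, $\varepsilon_{i,j}$ has mean zero and variance one. We take the past to include the earlier claims of row $i$, as it must if $\mu$ and $\sigma^2$ are to be the conditional mean and variance.

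Each row of errors is a stationary Markov process with marginal distribution function $G$ and copula $C$. Both are absolutely continuous, by Definition 1 and Assumption C of Pešta and Okhrin (2014). We write $c$ for the copula density and $\Pi$ for the independence copula. The quantile function $Q=G^{-1}$ is strictly increasing.

**Definition 1 (Admissibility).** An absolutely continuous pair $(C,G)$ is *admissible* if, for almost every $u$,
$$\int_0^1Q(v)c(u,v)\,dv=0,\qquad \int_0^1Q(v)^2c(u,v)\,dv=1. \tag{1}$$
A copula $C$ is *compatible* if $(C,G)$ is admissible for some $G$.

By the Markov property, the admissible pairs are exactly those that generate CMV errors. They can be constructed as follows. Let $U$ be uniform on $(0,1)$, and let $X$, given $U$, have a density with mean zero and variance one. Let $G$ be the distribution function of $X$ and $C$ that of $(U,G(X))$. Then $(C,G)$ is admissible.

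If the margin is unrestricted, every dependence structure can be imitated.

**Theorem 1 (Density).** *The compatible copulae are dense in the set of all copulae in the uniform metric.*

*Proof.* Absolutely continuous copulae are dense, so let $(U,V)$ have such a copula $C$. Fix $0<\delta\le1/2$. Given $U$, let $J$ be normal with mean $-(1-\delta)\mathsf E[V|U]$ and second moment $\{1-(1-\delta)\delta^2\mathsf E[V^2|U]\}/\delta$. This is possible, since the mean lies in $[-1,0]$ and the second moment is at least $3/2$.

Put $X=J$ on an independent event of probability $\delta$, and $X=\delta V$ otherwise. Given $U$, the variable $X$ has a density, mean zero and variance one. Outside that event, $|G(X)-V|\le\delta$. Hence the copula of $(U,X)$ is within $2\delta$ of $C$. ∎

The construction restores the moments by rare large errors. The next section measures how large they must be.

## 3. Attainable Rank Dependence

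Define the antisymmetric function
$$d(u,u')=\iint \operatorname{sgn}(v-v')\,c(u,v)\,c(u',v')\,dv\,dv'.$$
It equals $\mathsf E\operatorname{sgn}(X-X')$, where $X$ and $X'$ are independent successors of errors with ranks $u$ and $u'$. For $(U,V)\sim C$ we have $\int d(u,u')\,du'=\mathsf E[2V-1|U=u]$ and $\rho=3\mathsf E[(2U-1)(2V-1)]$. Together with the definition of $\tau$, this gives
$$\tau=\iint\operatorname{sgn}(u-u')\,d(u,u')\,du\,du',\qquad \rho=3\iint(u-u')\,d(u,u')\,du\,du'. \tag{2}$$

### 3.1. Bounded Errors

For $M\ge1$, put
$$L=M+\frac1M,\qquad \theta_M=1-\frac2{L^2}=\frac{1+M^4}{(1+M^2)^2}.$$
The next proof follows the minorant method for moment problems (Karlin and Studden, 1966), with a minorant that is only piecewise polynomial.

**Lemma 2 (Comparison inequality).** *Let $X$ and $X'$ take values in $[-M,M]$. Suppose that each has conditional mean zero and conditional variance one given the other. Then*
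$$\mathsf P(X>X')\ge L^{-2}\qquad\text{and}\qquad|\mathsf E\operatorname{sgn}(X-X')|\le\theta_M .$$
*Both inequalities are strict if $(X,X')$ has a density.*

*Proof.* For $x,y\in[-M,M]$, put $t=x+y$, $k=\mathbf 1\{x>0\}+\mathbf 1\{y>0\}$ and
$$R=(M+x)(M+y)+2k(1-xy)=M^2+Mt+2k-(2k-1)xy .$$
We claim that
$$tR\le 2ML^2\,\mathbf 1\{t>0\}. \tag{3}$$
If $t\le0$, then $k=0$ or $xy\le0$. Thus $R\ge0$, and (3) holds.

If $t>0$, then $k\in\{1,2\}$. From $(M-x)(M-y)\ge0$ we get $-xy\le M^2-Mt$.

- For $k=1$, this gives $R\le2M^2+2=2ML$. Since $t\le M\le L$, (3) follows.
- For $k=2$, it gives $R\le4M^2+4-2Mt=2M(2L-t)$. Since $t(2L-t)\le L^2$, (3) follows again.

Now substitute $(x,y)=(X,-X')$. The term
$$t(M+x)(M+y)=M^2(x+y)+M(x+y)^2+x^2y+xy^2$$
has expectation $2M$. The term
$$t(1-xy)=x(1-y^2)+y(1-x^2)$$
has conditional expectation zero given either coordinate. As $k$ is a sum of functions of one coordinate each, $kt(1-xy)$ has expectation zero. So (3) yields $2M\le2ML^2\,\mathsf P(X>X')$. The same bound holds for $\mathsf P(X'>X)$, which gives the second inequality.

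The lines $x=0$, $y=0$ and $t=0$ cut the square into finitely many regions. On each, $tR$ is a nonconstant polynomial. Thus equality in (3) holds only on a Lebesgue null set, which proves strictness. ∎

A copula is *exchangeable* if $C(u,v)=C(v,u)$, that is, if the error process is time reversible. All five families fitted by Pešta and Okhrin have this property.

**Theorem 3 (Exact ranges).** *Let $M>1$, and consider the admissible pairs with $G$ concentrated on $[-M,M]$.*

*(i) The set of values of $\tau$ and the set of values of $\rho$ both equal $(-\theta_M,\theta_M)$.*

*(ii) Among exchangeable copulae, the set of values of $\tau$ equals $(-\theta_M^2,\theta_M^2)$.*

*Proof. Bounds in (i).* By (1), Lemma 2 applies to the two independent successors that define $d$. Hence $|d|<\theta_M$ almost everywhere. Since $\iint|u-u'|\,du\,du'=1/3$, both bounds follow from (2).

*Bound in (ii).* Because $d$ is antisymmetric and $|d|<\theta_M$, the function
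$$q(u,u')=1+d(u,u')/\theta_M$$
is a bounded probability density on the unit square. Let $e$ be $Q$ or $Q^2-1$. Then $\int e(u)\,du=0$. By (1) and the symmetry of $c$, also $\int e(u)c(u,v)\,du=0$ for almost every $v$. Fubini's theorem gives
$$\int e(u)q(u,u')\,du=0,\qquad\int e(u')q(u,u')\,du'=0$$
almost everywhere.

Let $(W,W')$ have density $q$. By the last display, $(Q(W),Q(W'))$ satisfies the assumptions of Lemma 2. It has a density because $G$ does. Consequently
$$\theta_M>\Big|\iint\operatorname{sgn}(u-u')\,q(u,u')\,du\,du'\Big|=\frac{|\tau|}{\theta_M}.$$

*Sharpness.* Fix $0<\delta<(M-1)/2$. For $w\in(0,1)$, put $a_w=M-2\delta+\delta w$ and $p_w=1/(1+a_w^2)$. Let $Z_w$ equal $a_w$ with probability $p_w$, and $-1/a_w$ otherwise. It has mean zero and variance one.

Let $\lambda_w$ be the law of $\sqrt{1-\eta^2}\,Z_w+\eta N$, where $N$ is independent and uniform on $[-\sqrt3,\sqrt3]$. For small $\eta>0$, this law has a density on $[-M,M]$, mean zero and variance one. Put
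$$d_0(w,w')=\iint\operatorname{sgn}(x-x')\,\lambda_w(dx)\,\lambda_{w'}(dx').$$
Both values of $Z_w$ increase with $w$. So for $w>w'$, independent $Z_w$ and $Z_{w'}$ never tie, and $Z_w<Z_{w'}$ holds exactly when $Z_w<0<Z_{w'}$. Thus $d_0(w,w')\to1-2(1-p_w)p_{w'}$ as $\eta\to0$. Letting $\eta\to0$ and then $\delta\to0$, we obtain
$$d_0(w,w')\to\theta_M\operatorname{sgn}(w-w'). \tag{4}$$

For (i), apply the construction of Section 2 with conditional law $\lambda_U$ or $\lambda_{1-U}$. By (2), (4) and dominated convergence, $\tau$ and $\rho$ tend to $\theta_M$ in the first case and to $-\theta_M$ in the second.

For (ii), let $W$ be uniform. Given $W$, let $X_0$ and $X_1$ be independent with laws $(\lambda_W,\lambda_W)$ or $(\lambda_W,\lambda_{1-W})$. In both cases $(X_0,X_1)$ is exchangeable and has a density. Conditioning on $(W,X_0)$ verifies (1). Kendall's $\tau$ equals $\iint d_0^2$ in the first case and $\iint d_0(w,w')\,d_0(1-w,1-w')\,dw\,dw'$ in the second. These tend to $\theta_M^2$ and $-\theta_M^2$.

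Finally, if $(C,G)$ is admissible, so is $(tC+(1-t)\Pi,G)$ for $0\le t\le1$. Exchangeability is preserved, and $\tau$ and $\rho$ are continuous in $t$. This supplies all intermediate values. ∎

As $M\downarrow1$, the errors approach independent fair signs, and yet $\theta_M\to1/2$. The reason is that the past can decide where the next error falls inside each of two narrow clusters. Ranks register this position, while moments hardly do.

The bounds in (i) use neither stationarity nor the Markov property. With non-strict inequalities, they hold between a continuously distributed error and any continuously distributed function of the past. In particular, they hold at every lag.

### 3.2. Errors with Finite Kurtosis

We use the following inequality of He et al. (2008). If $\mathsf EZ=0$ and $0<\mathsf EZ^4<\infty$, then
$$\mathsf P(Z\ge0)\ge(2\sqrt3-3)\,\frac{(\mathsf EZ^2)^2}{\mathsf EZ^4}. \tag{5}$$

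**Theorem 4 (Kurtosis bounds).** *For $\kappa>1$, let $\tau^*(\kappa)$ be the supremum of $|\tau|$ over admissible pairs with $\mathsf E\varepsilon^4\le\kappa$. Then*
$$1-\frac{2}{\kappa+3}\;\le\;\tau^*(\kappa)\;\le\;1-\frac{8\sqrt3-12}{\kappa+3},\qquad 8\sqrt3-12=1.856\ldots$$

*Proof.* Put $m(u)=\int Q(v)^4c(u,v)\,dv$. The difference $Z$ of the two successors that define $d(u,u')$ has a density, mean zero, variance $2$ and fourth moment $m(u)+m(u')+6$. Applying (5) to $Z$ and $-Z$ gives
$$|d(u,u')|\le1-\frac{8(2\sqrt3-3)}{m(u)+m(u')+6}.$$
The upper bound follows from (2) and Jensen's inequality.

For the lower bound, choose $M>1$ with $L^2=\kappa+3$. In the construction of Theorem 3,
$$\mathsf EZ_w^4=a_w^2-1+a_w^{-2}<L^2-3=\kappa .$$
So the constraint holds for small $\eta$, and $\tau$ approaches $\theta_M=1-2/(\kappa+3)$. ∎

For instance, $0.666<\tau^*(3)<0.691$.

### 3.3. Normal Errors

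A normal margin also has kurtosis three, but it is much more restrictive. Put
$$A_1=1-\frac3\pi=0.04507\ldots,\qquad A_2=\frac13+\frac9{4\pi}-\frac{14}{3\sqrt3\,\pi}=0.1919\ldots$$

**Theorem 5 (Normal margin).** *Let $(C,G)$ be admissible with $G$ standard normal. Then*
$$|\rho|\le\sqrt{A_1}<0.213,\qquad|\tau|\le\tfrac23\sqrt{A_1}+\sqrt{A_2/3}<0.395 .$$
*If $C$ is exchangeable, then $|\rho|\le A_1<0.046$ and $|\tau|\le\frac23A_1+A_2<0.222$.*

*Proof.* The operator $(Kh)(u)=\int c(u,v)h(v)\,dv$ is a contraction on $L^2(0,1)$ that fixes constants and preserves integrals. By (1), it annihilates the orthonormal functions $e_1=Q$ and $e_2=(Q^2-1)/\sqrt2$. Let $P$ be the projection onto their orthogonal complement. Then $K=KP$. In the exchangeable case $K$ is self-adjoint, so $K=PKP$.

Let $\ell(u)=2u-1$. We have $\|\ell\|^2=1/3$, $\langle\ell,e_1\rangle=\pi^{-1/2}$ and $\langle\ell,e_2\rangle=0$. Thus $3\|P\ell\|^2=A_1$. Since $\rho=3\langle\ell,K\ell\rangle$, the Cauchy–Schwarz inequality gives both bounds on $\rho$.

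For $\tau$, use the Hoeffding decomposition
$$\operatorname{sgn}(u-u')=\ell(u)-\ell(u')+D(u,u').$$
The antisymmetric kernel $D$ integrates to zero in each variable, and $\|D\|^2=1/3$. By (2),
$$\tau=\tfrac23\rho+\langle D,(K\otimes K)D\rangle. \tag{6}$$
Regard $D$ as an integral operator, and write $y=Q(u)$ and $\varphi$ for the normal density. Direct integration gives $De_1=\pi^{-1/2}-2\varphi(y)$ and $De_2=-\sqrt2\,y\varphi(y)$. Hence
$$\|De_1\|^2=\frac2{\sqrt3\,\pi}-\frac1\pi,\qquad\|De_2\|^2=\frac1{3\sqrt3\,\pi},\qquad\langle e_1,De_2\rangle^2=\frac1{8\pi},$$
and
$$\|(P\otimes P)D\|^2=\|D\|^2-2\|De_1\|^2-2\|De_2\|^2+2\langle e_1,De_2\rangle^2=A_2 .$$
The last term of (6) is therefore at most $\sqrt{A_2/3}$ in absolute value. It is at most $A_2$ when $K=PKP$. ∎

## 4. Compatibility of Copula Families

A pair $(S,T)$ is *Liouville with shapes* $a,b>0$ if it has a density of the form
$$g(s+t)\,s^{a-1}t^{b-1},\qquad s,t>0.$$
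Its survival copula is called a *Liouville copula* (McNeil and Nešlehová, 2010). The case $a=b=1$ gives exactly the absolutely continuous Archimedean copulae (McNeil and Nešlehová, 2009). The case $a=b=1/2$ describes the squared coordinates of a spherical vector.

We use two published results.

- **(LR)** Let $\Psi\ge0$ be locally integrable on $[0,\infty)$ and not almost everywhere zero. Let $m$ be a $\sigma$-finite nonlattice measure on $[0,\infty)$ with $m(\{0\})<1$. If $\Psi(s)=\int\Psi(s+x)\,m(dx)$ almost everywhere, then $\Psi$ is almost everywhere a multiple of an exponential function (Lau and Rao, 1982).
- **(B)** Let $\Lambda$ be a measure on $(0,\infty)$. If $B(z)=\int(1-e^{-zy})\,\Lambda(dy)$ is finite and positive for all $z>0$, then $1/B$ is the Laplace transform of a measure on $[0,\infty)$ (Schilling et al., 2012, Theorems 1.4 and 3.7).

For $b=1$, the next lemma is essentially the classical characterization of the exponential law by a monotone function of the residual life (Rao and Shanbhag, 1994). To reach $b<1$, we use the first passage laws of a stable subordinator (Bertoin, 1996, Chapter III).

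**Lemma 6 (Constant regression).** *Let $(S,T)$ be Liouville with $b\le1$, and let $r^*$ be the essential supremum of $S+T$. Let $h$ be strictly increasing on $(0,r^*)$, with $\mathsf E|h(T)|<\infty$ and $\mathsf E[h(T)|S]=0$. Then $g$ is almost everywhere a multiple of an exponential function, so $S$ and $T$ are independent.*

*Proof.* Both marginal densities are positive on $(0,r^*)$. Since $\mathsf Eh(T)=0$, the function $h$ changes sign at some $t_0\in(0,r^*)$. If $r^*$ were finite, the event $S>r^*-t_0$ would have positive probability and would force $h(T)<0$. Hence $r^*=\infty$.

Put $p(t)=t^{b-1}$. The density of $T$ is $p(t)\int_t^\infty g(r)(r-t)^{a-1}dr$. Restricting the integral to a compact interval in $(2t_0,\infty)$ where $g$ has positive mass shows that it is bounded away from zero for $t\le t_0$. Thus $h^-p$ is integrable.

For $x>0$, let $k_x$ be the point mass at $x$ if $b=1$. If $b<1$, let $k_x$ be the probability measure
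$$k_x(dy)=\frac{\sin\pi b}{\pi}\,\frac{x^b}{y(y-x)^b}\,dy,\qquad y>x .$$
In both cases,
$$k_x*p=p\,\mathbf 1_{(x,\infty)}. \tag{7}$$
For $b<1$ and $t>x$, this follows by substituting $y=x+(t-x)v$ and using
$$\int_0^1\frac{v^{-b}(1-v)^{b-1}}{x(1-v)+tv}\,dv=\frac{\pi}{\sin\pi b}\,x^{-b}t^{b-1}.$$

There are measures $\nu_+$ on $[t_0,\infty)$ and $\nu_-$ on $(0,t_0]$ such that $h^+(t)=\nu_+((0,t))$ and $h^-(t)=\nu_-((t,\infty))$ almost everywhere. Put $\Lambda_\pm=\int k_x\,\nu_\pm(dx)$. The measure $\Lambda_+$ is locally finite and has support $[t_0,\infty)$. By (7),
$$h^+p=\Lambda_+*p .$$
Also by (7), the Laplace transform of $h^-p$ equals that of $p$ multiplied by $B(z)=\int(1-e^{-zy})\,\Lambda_-(dy)$. So $B$ is finite and positive. By (B) and uniqueness of Laplace transforms, there is a nonzero locally finite measure $H$ with
$$H*(h^-p)=p\quad\text{almost everywhere}.$$

For $f\ge0$, write $\Psi_f(s)=\int_0^\infty g(s+t)f(t)\,dt$. The hypothesis says that $\Psi_{h^-p}=\Psi_{h^+p}$ almost everywhere. By Tonelli's theorem, for almost every $s>0$,
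$$\Psi_p(s)=\int\Psi_{h^-p}(s+x)\,H(dx)=\int\Psi_{h^+p}(s+x)\,H(dx)=\int\Psi_p(s+x)\,(H*\Lambda_+)(dx).$$
The measure $H*\Lambda_+$ is locally finite and has no mass at zero. Its support contains a half-line.

Since $s^{a-1}\Psi_p(s)$ is the density of $S$, (LR) applies to $\Psi_p(s_0+\cdot)$ for every $s_0>0$. Hence $\Psi_p(s)$ is almost everywhere a multiple of $e^{-\lambda s}$. Integrability of the density forces $\lambda>0$.

If $b=1$, then $\int_s^\infty g=\Psi_p(s)$. If $b<1$, the convolution of $p$ with $x^{-b}$ is constant, so $\int_s^\infty g$ is a multiple of $\int_0^\infty\Psi_p(s+x)x^{-b}dx$. In both cases $\int_s^\infty g$ is a multiple of $e^{-\lambda s}$, and therefore so is $g$. ∎

**Theorem 7 (Threshold for Liouville copulae).** *Let $a,b>0$. A compatible Liouville copula with shapes $a,b$ other than $\Pi$ exists if and only if $b>1$.*

*Proof.* Let $b\le1$, and let $(C,G)$ be admissible. With $\bar F$ denoting survival functions, $(\bar F_S(S),\bar F_T(T))\sim C$. Lemma 6 applies to $h=-Q\circ\bar F_T$ and gives $C=\Pi$.

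Now let $b>1$, and let $Z$ have density proportional to $t^{b-1}e^{-t}$. We first construct $\omega>0$ and a smooth $h$ with $h'>0$ such that
$$\gamma_k(h):=\mathsf E[h(Z)^ke^{i\omega Z}]-\mathsf E[h(Z)^k]\,\mathsf E[e^{i\omega Z}]=0,\qquad k=1,2. \tag{8}$$
Choose real smooth functions $\chi_1,\chi_2$ with compact support in $(0,\infty)$ and $\mathsf E[Z^{k-1}\chi_l(Z)]=\mathbf 1\{k=l\}$ for $k,l\in\{1,2\}$. For $z\in\mathbb C^2$, put
$$h_z(t)=t+\omega^{-b}\operatorname{Re}\big[(z_1\chi_1(t)+z_2\chi_2(t))e^{-i\omega t}\big],\qquad F_\omega(z)=\omega^b\big(2\gamma_1(h_z),\gamma_2(h_z)\big).$$
For $k=0,1,2$, the expectation $\mathsf E[Z^ke^{i\omega Z}]$ is a constant multiple of $(1-i\omega)^{-b-k}$. Hence $A=\sup_{\omega\ge1}|F_\omega(0)|$ is finite.

Write each real part as half the sum of a term and its conjugate. In $F_\omega(z)-F_\omega(0)$, the non-oscillating terms of leading order equal $z$, by the choice of $\chi_1,\chi_2$. The other terms of leading order contain $e^{2i\omega Z}$ and tend to zero by the Riemann–Lebesgue lemma. All remaining terms are $O(\omega^{-b})$. Thus
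$$F_\omega(z)=F_\omega(0)+z+o(1),\qquad\omega\to\infty,$$
uniformly for $|z|\le A+1$.

For large $\omega$, the continuous map $z\mapsto z-F_\omega(z)$ sends this ball into itself. Brouwer's theorem provides a zero $z$ of $F_\omega$, and $h=h_z$ satisfies (8). Moreover $h'=1+O(\omega^{1-b})$ uniformly. This is positive for large $\omega$ because $b>1$.

Take $g(r)$ proportional to $e^{-r}(2+\cos\omega r)$. The density of $(S,T)$ then does not factorize. By (8), for $k=1,2$,
$$\mathsf E[h(T)^k|S=s]=\frac{\mathsf E[h(Z)^k\{2+\cos\omega(s+Z)\}]}{\mathsf E[2+\cos\omega(s+Z)]}=\mathsf E[h(Z)^k].$$
The survival copula of $(S,T)$ and the distribution of the standardized $-h(T)$ therefore form an admissible pair. ∎

**Corollary 8 (Standard families).** *A compatible copula that is Archimedean, elliptical or quadrant dependent equals $\Pi$.*

*Proof.* The Archimedean case is Theorem 7 with $a=b=1$. The quadrant dependent case is due to Lehmann (1966), since consecutive errors are uncorrelated.

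Let $C$ be the copula of a centered elliptical pair $(X_0,X_1)$ with equal scales and correlation parameter $r$. As $C$ is absolutely continuous, $|r|<1$ and the pair has a density. The function $f=Q\circ F_{X_1}$ is strictly increasing on the interior of the support of $X_1$, which is a symmetric interval. It satisfies $\mathsf E[f(X_1)|X_0]=0$ and $\mathsf E[f(X_1)^2|X_0]=1$.

Write $X_0=rX_1+\sqrt{1-r^2}\,Z$ with $(X_1,Z)$ spherical. Central symmetry and the symmetry of $Z$ given $X_1$ yield
$$0=\mathsf E\big[\{f(X_1)-f(-X_1)\}\operatorname{sgn}X_0\big]=\operatorname{sgn}(r)\,\mathsf E\Big[|f(X_1)-f(-X_1)|\,\mathbf 1\big\{\sqrt{1-r^2}\,|Z|<|rX_1|\big\}\Big].$$
For $r\neq0$ the last expectation is positive. Hence $r=0$.

Now $(X_0,X_1)$ has a density $g(x_0^2+x_1^2)$, and $(X_0^2,X_1^2)$ is Liouville with $a=b=1/2$ and the same $g$. The function
$$h(t)=\tfrac12\{f(\sqrt t)-f(0)\}^2+\tfrac12\{f(-\sqrt t)-f(0)\}^2-1-f(0)^2$$
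is strictly increasing. Since $X_1$ is symmetric given $X_0$, we have $\mathsf E[h(X_1^2)|X_0]=0$. By Lemma 6, $g$ is exponential, so $X_0$ and $X_1$ are independent. ∎

The variance condition is needed in the elliptical case. The uncorrelated Student copula with a symmetric margin satisfies the mean condition.

## 5. Consequences for the Real Data Analysis

Pešta and Okhrin (2014) compare Clayton, Frank, Gumbel, Gaussian and Student copulae. By Corollary 8, no member of these families other than $\Pi$ satisfies their moment conditions, whatever the margin. Changing the Archimedean or elliptical generator does not help.

Their value $\tau=0.43$ is nevertheless attainable by other copulae, as Table 1 shows. It can occur for every $M>1$. With an exchangeable copula, it can occur exactly when $\theta_M^2>0.43$, that is, for $M$ above approximately $1.878$.

| Errors | Any copula | Exchangeable copula |
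|---|---|---|
| Bounded, $M\downarrow1$ | 0.500 | 0.250 |
| Bounded, $M=1.5$ | 0.574 | 0.329 |
| Bounded, $M=2$ | 0.680 | 0.462 |
| Bounded, $M=3$ | 0.820 | 0.672 |
| Bounded, $M=5$ | 0.926 | 0.858 |
| Standard normal | below 0.395 | below 0.222 |

*Table 1: Supremum of Kendall's $\tau$ for consecutive CMV errors.*

With normal errors, no copula attains $0.43$. The same holds for the value $\tau=0.5$ in their simulation study, which has a normal margin. These are statements about population values. The reported $0.43$ comes from 45 pairs of residuals, and the comparison is not a formal test.

The mean and variance functions chosen for their data have the form $\mu=f_jY_{i,j-1}$ and $\sigma^2=\sigma_j^2Y_{i,j-1}$. Given the observed triangle and the parameters, the mean $m_j$ and variance $v_j$ of a future claim then satisfy the recursions of Mack (1993):
$$m_j=f_jm_{j-1},\qquad v_j=f_j^2v_{j-1}+\sigma_j^2m_{j-1}.$$
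An admissible pair $(C,G)$ therefore affects neither the mean nor the process variance of the reserve.

Theorem 3 also bears on rank checks for correlation between successive link ratios, as in Mack (1994). If $\sigma$ is proportional to $Y_{i,j-1}$, the link ratios are increasing affine functions of the errors. They are uncorrelated, but their Spearman coefficient can take any value in $(-\theta_M,\theta_M)$.

## 6. Conclusions and Discussion

The conditional moment assumptions of claims reserving leave room for substantial rank dependence. For bounded errors its exact extent is $\theta_M$, and time reversibility reduces the Kendall bound to $\theta_M^2$. A Kendall coefficient near one requires a kurtosis of order $1/(1-\tau)$.

None of this dependence is available from Archimedean or elliptical copulae. A modeler who wants those families can require only unconditional moments of the errors. In that case $\mu$ and $\sigma^2$ are no longer both conditional moments, and martingale arguments for conditional least squares do not apply as written. A modeler who wants the conditional moments can instead specify the conditional law directly, as in Section 2.

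Three constants are not determined here: the exact value of $\tau^*(\kappa)$, the best bounds for normal errors, and the sharp Spearman bound for exchangeable copulae.

## References

Bertoin, J., 1996. *Lévy Processes*. Cambridge University Press.

Cambanis, S., Huang, S., Simons, G., 1981. On the theory of elliptically contoured distributions. *J. Multivariate Anal.* 11, 368–385.

Chen, X., Fan, Y., 2006. Estimation of copula-based semiparametric time series models. *J. Econometrics* 130, 307–335.

Clarkson, E., Denny, J.L., Shepp, L., 2009. ROC and the bounds on tail probabilities via theorems of Dubins and F. Riesz. *Ann. Appl. Probab.* 19, 467–476.

Gupta, R.D., Richards, D.St.P., 1987. Multivariate Liouville distributions. *J. Multivariate Anal.* 23, 233–256.

He, S., Luo, Z.-Q., Nie, J., Zhang, S., 2008. Semidefinite relaxation bounds for indefinite homogeneous quadratic optimization. *SIAM J. Optim.* 19, 503–523.

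Ibragimov, R., 2009. Copula-based characterizations for higher order Markov processes. *Econometric Theory* 25, 819–846.

Karlin, S., Studden, W.J., 1966. *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience.

Koike, T., Lin, L., Wang, R., 2024. Invariant correlation under marginal transforms. arXiv:2306.11188.

Lau, K.-S., Rao, C.R., 1982. Integrated Cauchy functional equation and characterizations of the exponential law. *Sankhyā A* 44, 72–90.

Lehmann, E.L., 1966. Some concepts of dependence. *Ann. Math. Statist.* 37, 1137–1153.

Mack, T., 1993. Distribution-free calculation of the standard error of chain ladder reserve estimates. *ASTIN Bull.* 23, 213–225.

Mack, T., 1994. Measuring the variability of chain ladder reserve estimates. *Casualty Actuarial Society Forum*, Spring, 101–182.

McNeil, A.J., Nešlehová, J., 2009. Multivariate Archimedean copulas, $d$-monotone functions and $\ell_1$-norm symmetric distributions. *Ann. Statist.* 37, 3059–3097.

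McNeil, A.J., Nešlehová, J., 2010. From Archimedean to Liouville copulas. *J. Multivariate Anal.* 101, 1772–1790.

Pešta, M., Okhrin, O., 2014. Conditional least squares and copulae in claims reserving for a single line of business. *Insurance Math. Econom.* 56, 28–37. Statements and figures are quoted from arXiv:1306.4529.

Rao, C.R., Shanbhag, D.N., 1994. *Choquet–Deny Type Functional Equations with Applications to Stochastic Models*. Wiley.

Schilling, R.L., Song, R., Vondraček, Z., 2012. *Bernstein Functions*, 2nd ed. De Gruyter.
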